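# Short Proofs and a Correction for Sparse Subset Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sparse model of Benson, Kumar, and Tomkins describes how individuals choose several items at once. Its main theorem is a three-part formula for the maximum likelihood parameters. That theorem cannot be proved as printed: its first part is false on a dataset with three items. We correct this part, keep the other two, and prove the resulting theorem for all subset sizes with a single derivative. Gibbs' inequality gives the converse. The published proof that choosing the corrected subsets is NP-hard depends on the false formula. We prove that result at full strength by a short counting argument, which applies even when every selection is a pair.

## 1 INTRODUCTION

A shopper usually leaves a store with several items, and some items are worth more together than apart. Benson, Kumar, and Tomkins [2] model this by giving each item a weight and each subset the product of its weights. The subsets in a small family $H$ also receive a free correction. Learning the model means fitting the parameters for a given $H$, and choosing $H$ within a budget.

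Their main theorem [2, Theorem 3.1] addresses the first task. It gives formulas for (i) the item weights, (ii) a scale factor, and (iii) the corrections. The proof introduces a Lagrange multiplier and solves three optimization problems in succession. The last of these overlooks the dependence of the scale factor on the item weights, and its conclusion, part (i), is false. We therefore do not prove the printed statement. We prove an exact characterization of the maximizers in its place.

For the second task, they state that finding the best $H$ is NP-hard [2, Proposition 3.2]. Their reduction substitutes formula (i) into the likelihood and analyzes the resulting terms one by one. We avoid these calculations by asking only whether the model can fit the data exactly.

This paper makes three contributions.

(i) We give a counterexample to the printed theorem (Observation 3.1).

(ii) We prove the corrected theorem, and its converse, by showing that its three parts are instances of one equation (Theorem 3.2). The method is the classical one for log-linear models [3, 9]. We claim no novelty for the method, and we give the argument in full.

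(iii) We give new, elementary proofs that choosing $H$ is NP-hard and non-submodular (Proposition 3.4 and Observation 3.5).

## 2 SUBSET CHOICE AND LIKELIHOOD

We first recall the one inequality that we need. We then describe the model and put it in a convenient form.

### 2.1 Background on Gibbs' inequality

Throughout, $0^0=1$.

**Fact 2.1 (Gibbs' inequality).** *Let $w$ be a nonzero vector of nonnegative weights on a finite set. Among probability distributions $P$ on that set, $\prod_S P_S^{w_S}$ has the unique maximizer $P\propto w$.*

### 2.2 The sparse model

Let $\Omega_r$ be the family of size-$r$ multisets of a finite universe of items. The data records the number of times $N_S$ that each $S$ was selected. We consider only sizes $r$ for which $m_r=\sum_{S\in\Omega_r}N_S$ is positive, and we write $D_S=N_S/m_r$ for the empirical probability of $S\in\Omega_r$. Let $c_i(S)$ be the multiplicity of item $i$ in $S$, and let $p^S=\prod_i p_i^{c_i(S)}$.

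Given that a selection has size $r$, the model assigns $S\in\Omega_r$ the probability

$$
P_S=\begin{cases}\gamma_r\,p^S & S\notin H,\\ \gamma_r\,p^S+q_S & S\in H.\end{cases}
$$

The parameters are *feasible* if $p$ is a probability vector, each $\gamma_r\ge0$, and $P$ is a probability distribution on each $\Omega_r$. A maximum likelihood estimate (MLE) is a feasible choice that maximizes $\prod_S P_S^{N_S}$. The distribution of sizes contributes a separate factor, which we omit.

When all selections are pairs, this is problem (11) of [2], and we drop the subscript $r$. Our definition also covers the extension in [2] to several sizes sharing one vector $p$.

Since $q_T$ is free, we may use $P_T$ itself as the parameter for $T\in H$. Every probability is then a monomial.

**Observation 2.2.** *We have $P_S=\prod_a\theta_a^{f_a(S)}$, with the following parameters and exponents.*

| Parameter $\theta_a$ | Exponent $f_a(S)$ |
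|---|---|
| $p_i$ | $c_i(S)$ if $S\notin H$, and $0$ otherwise |
| $\gamma_r$ | $1$ if $S\in\Omega_r\setminus H$, and $0$ otherwise |
| $P_T$, for $T\in H$ | $1$ if $S=T$, and $0$ otherwise |

Normalizing preserves this form. To divide $P$ by a constant on $\Omega_r$, divide $\gamma_r$ and each $P_T$ with $T\in H\cap\Omega_r$ by that constant. To restore $\sum_i p_i=1$ without changing $P$, replace $(p,\gamma_r)$ by $(p/\sigma,\sigma^r\gamma_r)$, where $\sigma=\sum_i p_i$.

## 3 LEARNING WITH A UNIVERSAL CHOICE SET

We fit the parameters for a fixed $H$ in Section 3.1 and turn to the choice of $H$ in Section 3.2.

### 3.1 Fitting the parameters

Part (i) of the printed theorem asserts that, for pairs, the MLE has

$$
p_i\ \propto \sum_{j:\{i,j\}\notin H}N_{ij}. \tag{1}
$$

**Observation 3.1.** *There is a dataset on three items for which an MLE exists and no MLE satisfies (1).*

Take $H=\{\{1,1\},\{2,2\},\{3,3\}\}$ and

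$$N_{12}=N_{13}=2,\qquad N_{23}=N_{11}=N_{22}=N_{33}=1.$$

The parameters $p=(\frac12,\frac14,\frac14)$, $\gamma=2$, and $P_T=\frac18$ for $T\in H$ give $P=D$. By Fact 2.1 they are an MLE, and every MLE has $P=D$. Hence every MLE has $p_1/p_3=P_{12}/P_{23}=2$. Formula (1) instead gives $p\propto(4,3,3)$.

The failure is not caused by repeated items. If repeats are forbidden, the same three counts $N_{12},N_{13},N_{23}$ refute (1) with $H=\emptyset$.

In the corrected theorem, the observed item counts determine the *expected item counts* under the model. Parts (ii) and (iii) are those of [2], with the denominator in (ii) cleared.

**Theorem 3.2.** *Let $\mu_S=m_{|S|}P_S$ be the expected count of $S$. Feasible parameters are an MLE if and only if*

*(i′) $\sum_{S\notin H}c_i(S)\,\mu_S=\sum_{S\notin H}c_i(S)\,N_S$ for each item $i$;*

*(ii) $\gamma_r\sum_{S\in\Omega_r\setminus H}p^S=1-\sum_{S\in\Omega_r\cap H}D_S$ for each size $r$; and*

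*(iii) $\gamma_{|T|}\,p^T+q_T=D_T$ for each $T\in H$.*

**Proof.** Multiply (ii) by $m_r$ and (iii) by $m_{|T|}$. The three conditions are then the equation

$$
\sum_S \mu_S f_a(S)=\sum_S N_S f_a(S) \tag{2}
$$

for the three rows of Observation 2.2.

Suppose that the parameters are an MLE. Their likelihood is positive, since the uniform distribution is feasible. Multiply $\theta_a$ by $e^t$ and normalize. The log-likelihood changes by

$$
t\sum_S N_Sf_a(S)-\sum_r m_r\log\sum_{S\in\Omega_r}P_S\,e^{tf_a(S)}.
$$

The derivative at $t=0$ must vanish, which is (2).

Conversely, suppose that (2) holds for all $a$. For any feasible $P'$ with parameters $\theta'$,

$$
\prod_S (P'_S)^{N_S}=\prod_a(\theta'_a)^{\sum_S N_Sf_a(S)}=\prod_S(P'_S)^{\mu_S}.
$$

By Fact 2.1, applied to each $\Omega_r$, the right side is largest at $P'=P$. □

The proof allows zero counts and zero parameters. It is unchanged if repeats are forbidden.

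**Where the printed formula fails.** For pairs, let $n_i=\sum_{S\notin H}c_i(S)N_S$. Condition (i′) reads

$$
m\gamma\,p_i\sum_{j:\{i,j\}\notin H}(1+\delta_{ij})\,p_j=n_i ,
$$

where $\delta_{ij}$ is the Kronecker delta. Taking $p_i\propto n_i$ treats the inner sum as independent of $i$, which it need not be.

Nor can (1) be replaced by another rational expression in the counts with rational coefficients. Take two items, $H=\emptyset$, $N_{11}=N_{12}=1$, and $N_{22}=0$. With $x=p_1/p_2$, condition (i′) becomes $2(2x^2+x)=3(x^2+x+1)$. Thus the MLE has $x=(1+\sqrt{13})/2$.

### 3.2 Choosing $H$

In this section all selections are pairs, and every pair is selected at least once. Let $L(H)$ be the supremum of the log-likelihood for a given $H$. By Fact 2.1,

$$L(H)\le L^*:=\sum_S N_S\log D_S.$$

Whether equality holds is a question of linear algebra.

**Lemma 3.3.** *$L(H)=L^*$ if and only if some real vector $v$ satisfies*

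$$
v_i+v_j=\log_2N_{ij} \tag{3}
$$

*for every pair $\{i,j\}\notin H$.*

**Proof.** Given $v$, take $p_i=2^{v_i}$, $\gamma=1/m$, and $P_T=D_T$ for $T\in H$, and normalize $p$ as in Section 2.2. Then $P=D$.

Conversely, take feasible distributions $P$ whose log-likelihoods tend to $L^*$. By compactness of the simplex and Fact 2.1, they converge to $D$, so they are eventually positive. For such a $P$ and each $\{i,j\}\notin H$, we have $\log_2(mP_{ij})=v_i+v_j$ with $v_i=\log_2(p_i\sqrt{m\gamma})$. The image of the linear map $v\mapsto(v_i+v_j)_{\{i,j\}\notin H}$ is closed, so it contains the limit $(\log_2N_{ij})_{\{i,j\}\notin H}$. □

Thus $k$ corrections achieve $L^*$ exactly when some $v$ violates (3) on at most $k$ pairs.

**Proposition 3.4.** *It is NP-hard to maximize $L(H)$ subject to $|H|=k$, even when all selections are pairs and every pair is selected 1, 2, or 8 times.*

**Proof.** Deciding whether a simple graph has a cut with at least $t$ edges is NP-complete [6]. Take an instance with $n$ vertices and at least $t$ edges. The items are the vertices together with two groups of *anchors*, $A_0$ and $A_1$, each of size $\ell=2n+1$. Set

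$$
\log_2N_{ij}=\begin{cases}
0&\text{for two anchors, or a vertex and an anchor in }A_0,\\
1&\text{for an edge, or a vertex and an anchor in }A_1,\\
3&\text{for any other pair of vertices.}
\end{cases}
$$

Pairs with $i=j$ are included. The dataset has $O(n^2)$ selections.

We claim that any $v$ can be made $0$ on the anchors and $\{0,1\}$-valued on the vertices without increasing the number of violations of (3).

*Anchors.* Suppose that $b$ anchors have nonzero values. They lie in at least $b(2\ell-1)/2$ pairs of distinct anchors. Such a pair satisfies (3) only if its two values have opposite signs, so at most $b^2/4\le b\ell/2$ of them do. Setting all anchors to $0$ therefore repairs at least $b(\ell-1)/2=bn$ equations. It breaks at most the $bn$ equations that join these anchors to vertices.

*Vertices.* Now suppose that a vertex has a value outside $\{0,1\}$. Setting it to $0$ repairs its $\ell$ equations with $A_0$. Its equations with $A_1$ were already violated, so this breaks at most its $n<\ell$ equations with vertices. Repeating this step proves the claim.

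A vector of this form defines a cut. It satisfies every equation between anchors, and it violates exactly $\ell$ of the anchor equations at each vertex. Among pairs of vertices, it satisfies exactly the edges of the cut. The least possible number of violations is therefore

$$
n\ell+\binom{n+1}{2}-(\text{maximum cut size}).
$$

Set $k=n\ell+\binom{n+1}{2}-t$. By Lemma 3.3, the graph has a cut with at least $t$ edges if and only if an optimal $H$ of size $k$ has $L(H)=L^*$. Given such an $H$, Gaussian elimination on (3) decides this in polynomial time. □

If repeats are forbidden, the same proof works with $\binom n2$ in place of $\binom{n+1}2$. The reduction only tests whether the gap $L^*-L(H)$ can be zero, so it is also NP-hard to find an $H$ whose gap is within any multiplicative factor of the best.

The non-submodularity example in [2, Observation 3.3] was also computed from the printed theorem. Its conclusion remains true.

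**Observation 3.5.** *The function $L$ need not be submodular.*

On four items, let $N_{12}=N_{34}=1$ and $N_{14}=N_{23}=3$. Let $B$ consist of the other six pairs, each with count $2$. The uniform distribution has $\mu_S=2$ for all $S$ and satisfies Theorem 3.2 for both $H=\emptyset$ and $H=B$. Hence $L(B)=L(\emptyset)$.

Now let $T=\{1,2\}$. The pairs outside $B\cup\{T\}$ form a path, on which (3) is solvable. The system outside $\{T\}$ is not solvable, since it requires $2v_3=2v_4=1$ and $v_3+v_4=0$. By Lemma 3.3,

$$L(B\cup\{T\})-L(B)>L(\{T\})-L(\emptyset).$$

## 4 RELATED WORK

The model, formulas (ii) and (iii), and the statements of NP-hardness and non-submodularity are due to Benson, Kumar, and Tomkins [2]. Later work on basket choice quotes their hardness result [11]. We know of no earlier correction or alternative proof.

Theorem 3.2 is an instance of the principle that an MLE in a log-linear model matches the observed sufficient statistics, which goes back to Birch [3] and Haberman [9]. Both directions of our proof follow the standard argument for that principle. Giving selected cells their own parameters is familiar from quasi-independence [4, 8] and from outlier models for contingency tables. In particular, Rapallo [10] uses a monomial parameterization of such models and notes that the selected cells are fitted exactly. Coons and Sullivant [5] show that a two-way quasi-independence model has a rational MLE exactly when its graph is doubly chordal bipartite. The failure of (1) is consistent with their result.

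On the computational side, Amaldi and Kann [1] study the hardness of minimizing the number of violated equations in general linear systems. The closest result to Proposition 3.4 is that of Gillis and Vavasis [7]. They reduce maximum cut to finding a rank-one matrix that differs from a given matrix in the fewest entries. Our reduction shares their source problem and the idea of rounding a solution to binary values. Their instances contain zeros and are built from Hadamard blocks, whereas ours are symmetric and positive and are analyzed by counting.

## 5 DISCUSSION

Once each subset probability is written as a monomial, fitting the sparse model comes down to one equation per parameter. Two of the three published formulas are such equations, and the formula for the item weights must be replaced by (i′). The published formulas still define a feasible distribution, so the error does not by itself invalidate the held-out comparisons in [2]. It does mean that a model fitted by those formulas need not maximize the training likelihood.

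Choosing $H$ is hard even for pairs, and even when the only goal is an exact fit. Our reduction leaves open whether the gain $L(H)-L(\emptyset)$ over the separable model can be approximated efficiently.
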